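# Limits of Barrier Optimization: Sharp Worst-Case Losses for Freedman-Based Safety Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freedman's inequality turns a control barrier function into a bound on the probability of leaving a safe set within $K$ steps. We determine how far optimizing the barrier can tighten this bound in the worst case over systems with true risk at most $p=e^{-\ell}$, as $p\to0$. The barrier may depend on the entire history. With a uniform variance bound and $K\ge\ell$, the best certifiable risk is asymptotic to an explicit function of $K/\ell^2$, and it tends to one when $K/\ell^2\to\infty$. With a pathwise variance budget and $K/\ell\to\infty$, it is $(e+o(1))/\ell$. If large increments may also be discarded and $K\ge\ell$, it is $\exp(-(1+o(1))\sqrt{\ell\ln\ell/2})$. Scalar integrators with three-point noise, chosen according to $p$ and $K$, give the lower bounds. Explicit certificates valid for every system match them. For rapidly sampled stable linear systems with one bounded disturbance input and a half-space constraint, we also compute the exact limit of the optimized uniform-variance bound.

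## I. Introduction

A stochastic safety guarantee bounds the probability that a closed-loop system leaves a safe set during a given horizon. Martingale methods derive such guarantees from one-step conditions on a barrier function $h$, classically through Ville's inequality [2], [3], [4]. The resulting number depends on the system and also on the choice of $h$.

Cosner, Culbertson, and Ames [1] replaced Ville's inequality with Freedman's [5]. Their bound uses the conditional variance of $h$ and permits unbounded barriers. For a fixed $h$, it improves on the Ville-based bound over an explicit parameter range. Kaypak, Krishnamurthy, and Khorrami [6] have since relaxed its bounded-increment hypothesis to a tail condition. Two routes to further improvement are proposed in [1]: optimizing $h$, and using a sharper inequality such as that of [7]. This paper determines the limits of both.

The closest earlier results are of two kinds. Bentkus [8] and Fan, Grama, and Liu [7] sharpen the tail bound for a *given* martingale. They do not ask whether a given failure event admits a good martingale. For Ville's inequality that question is settled, since conditional failure probabilities form an exact certificate. This observation goes back to [2] and underlies dynamic-programming and converse results for stochastic barriers [9], [10]. We know of no corresponding sharp result for Freedman's inequality.

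We make three contributions: (1) matching lower and upper bounds on the worst-case certifiable risk, as the true risk tends to zero, for three versions of the Freedman method; (2) a proof that no tail inequality in the same parameters improves the two untruncated worst cases by more than a constant factor; and (3) the exact limiting value of barrier optimization for a family of stable linear systems. For a concrete instance of (1), we give a system whose 400-step risk is below $10^{-9}$, but for which no $h$ makes [1, Thm. 3] certify less than $0.56$.

## II. Background

### A. Safety and Exit Probabilities

On a probability space with filtration $(\mathscr F_k)$, consider the closed-loop system
$$\mathbf x_{k+1}=\mathbf F(\mathbf x_k,\mathbf d_k),$$
where $\mathbf d_k$ is $\mathscr F_{k+1}$-measurable and independent of $\mathscr F_k$. The initial state is deterministic and lies in a safe set $\mathcal C$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathscr F_k$. Relations between random variables hold almost surely.

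**Definition 1** ($K$-step Exit Probability). Let $\tau=\inf\{k:\mathbf x_k\notin\mathcal C\}$. The failure event is $\mathcal E=\{\tau\le K\}$, and the exit probability is $P_u=\mathbb P(\mathcal E)$.

### B. Existing Freedman-Based Safety Methods

**Theorem 1** (Freedman's Inequality [5], [7]). *Let $W$ be a supermartingale with $W_0=0$ and increments $X_k$. Let $\lambda,\delta,v>0$. If $X_k\le\delta$ for all $k\le K$ and $\sum_{k=1}^K\mathbb E_{k-1}X_k^2\le v$, then*
$$\mathbb P\Big\{\max_{k\le K}W_k\ge\lambda\Big\}\le H\Big(\frac\lambda\delta,\frac{\sqrt v}\delta\Big),\qquad H(m,\xi)=\Big(\frac{\xi^2}{m+\xi^2}\Big)^{m+\xi^2}e^{m}.$$

To apply this as in [1, Thm. 3], take $h$ with $\{h\ge0\}\subseteq\mathcal C$. Suppose that for some $\alpha\in(0,1]$ and $c\ge0$,
$$\mathbb E_{k-1}h(\mathbf x_k)\ge\alpha h(\mathbf x_{k-1})-c,\quad \mathbb E_{k-1}h(\mathbf x_k)-h(\mathbf x_k)\le\delta,\quad \operatorname{Var}_{k-1}h(\mathbf x_k)\le\sigma^2. \tag{1}$$
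Set $X_k=\alpha^{K-k}(\mathbb E_{k-1}h(\mathbf x_k)-h(\mathbf x_k))$ and $\lambda=\alpha^Kh(\mathbf x_0)-c\sum_{i=0}^{K-1}\alpha^i$. Telescoping gives $W_k\ge\lambda-\alpha^{K-k}h(\mathbf x_k)$, so $W_\tau\ge\lambda$ on $\mathcal E$. When $\lambda>0$, Theorem 1 therefore bounds $P_u$, with $v=K\sigma^2$.

The bound depends only on the two ratios
$$m=\lambda/\delta,\qquad z=\lambda^2/v.$$
The following elementary facts are checked in Appendix A.

**Lemma 1.** *The bound in Theorem 1 equals $e^{-J(m,z)}$, where $J(m,z)=\int_0^1m\ln(1+zy/m)\,dy$. Moreover:*

*(i) $J$ increases in each argument and $J\le z/2$. As $m\to\infty$, $J\to z/2$ uniformly for bounded $z$.*

*(ii) $m(\ln(z/m)-1)\le J(m,z)\le m\ln(1+z/m)$.*

*(iii) The function $B(z):=e^{-J(1,z)}=e\,(1+z)^{-1-1/z}$ satisfies $|\ln B(z)-\ln B(z')|\le|\ln(z/z')|$.*

*(iv) For $0<m\le1$, $\ e^{-J(m,m^2z)}\le m^{-1}(1+z)^{1-m}B(z)$.*

## III. Limits of Safety Guarantees using Freedman's Inequality

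To cover every choice of barrier, we optimize directly over the supermartingale.

**Definition 2** (Freedman Certificate). A *certificate* is a square-integrable supermartingale $W$ with $W_0=0$ and increments $X_k$, together with numbers $\lambda,\delta,v>0$ and $\varepsilon\ge0$, such that
$$W_K\ge\lambda\ \text{ on }\mathcal E,\qquad \sum_{k=1}^K\mathbb E_{k-1}X_k^2\le v,\qquad \sum_{k=1}^K\mathbb P_{k-1}\{X_k>\delta\}\le\varepsilon.$$
Its *value* is $e^{-J(m,z)}+\varepsilon$. It is *pathwise* if $\varepsilon=0$. It is *uniform* if, in addition, $\mathbb E_{k-1}X_k^2\le v/K$ for every $k$.

The value bounds $P_u$, by Theorem 1 applied to the increments $\min(X_k,\delta)$ and a union bound. Requiring $W_K\ge\lambda$ instead of $\max_kW_k\ge\lambda$ loses nothing, because $W$ can be stopped at its first crossing.

Every nontrivial bound from [1, Thm. 3] is the value of a uniform certificate. The geometric variance sum in [1, Cor. 1] gives a pathwise certificate, and [6, Thm. 2] gives a general one. Definition 2 also admits barriers that depend on time or on the past.

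**Definition 3** (Worst-Case Certifiable Risk). For each system and safe set, take the infimum of the values of its uniform certificates. Let $G_K^{\rm uni}(p)$ be the supremum of this quantity over all systems and safe sets with $P_u\le p$. Define $G_K^{\rm path}(p)$ and $G_K^{\rm all}(p)$ in the same way, using pathwise certificates and all certificates.

### A. Main Result: The Best Certifiable Risk

Let
$$\kappa=\max_{s>0}\frac{s^2}{e^s-1}\approx0.648.$$
The maximum is attained at the positive root $s_*\approx1.594$ of $s=2(1-e^{-s})$.

**Theorem 2.** *Let $\ell=\ln(1/p)\to\infty$.*

*(a) Uniformly over $K\ge\ell$,*
$$G_K^{\rm uni}(p)=(1+o(1))\,B\Big(\frac{\ell^2}{\kappa K}\Big).$$

*(b) If $K/\ell\to\infty$, then*
$$G_K^{\rm path}(p)=\frac{e+o(1)}{\ell}.$$

*(c) Uniformly over $K\ge\ell$,*
$$G_K^{\rm all}(p)=\exp\Big(-(1+o(1))\sqrt{\tfrac12\ell\ln\ell}\Big).$$

*The lower bounds hold already for scalar integrators with i.i.d. three-point noise. The upper bounds hold uniformly over all $K\ge1$.*

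For $\ell\le K=o(\ell^2)$, the expression in (a) is asymptotic to $e\kappa K/\ell^2$. For $K/\ell^2\to\infty$, it tends to one. None of the three methods can guarantee a bound of $p^\eta$ for any fixed $\eta>0$.

The proof has six steps. For the lower bounds, we **(Step 1)** bound the drift of a certificate under a change of measure, **(Step 2)** apply this to an integrator with a slow and a fast way to fail, and **(Step 3)** choose its parameters. For the upper bounds, **(Steps 4–6)** build one certificate of each type from the conditional failure probability.

Several ingredients are classical. Step 1 is the Cauchy–Schwarz estimate behind the Hansen–Jagannathan bound [11]. The one-sided truncation in Step 4 also appears in monotone mean-variance theory [12]. The square-root increments in Steps 5 and 6 are those of the Hellinger process [13, Ch. IV].

*Proof.* **(Step 1)** Fix a certificate and $N\le K$. Since $\{\tau\le N\}$ belongs to $\mathscr F_N$ and is contained in $\mathcal E$,
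$$W_N\ge\mathbb E_NW_K\ge\lambda\quad\text{on }\{\tau\le N\}. \tag{2}$$
Let $Z_1,\dots,Z_N\ge0$ be bounded and adapted, with $\mathbb E_{k-1}Z_k=1$. Let $\mathbb Q$ have density $\prod_kZ_k$ with respect to $\mathbb P$, and put $\chi_k^2=\mathbb E_{k-1}(Z_k-1)^2$. Since $\mathbb E_{k-1}X_k\le0$,
$$\mathbb E^{\mathbb Q}_{k-1}X_k=\mathbb E_{k-1}[Z_kX_k]\le\mathbb E_{k-1}[(Z_k-1)X_k]\le\chi_k\big(\mathbb E_{k-1}X_k^2\big)^{1/2}. \tag{3}$$

**(Step 2)** Take integers $a\ge1$ and $b\ge2$ with $n=ab\le K$, and probabilities $q,\beta>0$ with $q+\beta\le1$. Consider
$$x_{k+1}=x_k+d_k,\quad x_0=n-1,\quad\mathcal C=[0,\infty),\quad d_k=\begin{cases}-1&\text{with probability }q,\\-b&\text{with probability }\beta,\\Kb&\text{otherwise.}\end{cases} \tag{4}$$
An upward step from a safe state rules out failure within the horizon. A failing trajectory therefore takes only downward steps until it exits, and it exits by time $n$.

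We claim that every certificate for (4) satisfies
$$z\le n(q^{-1}-1), \tag{5}$$
$$z\le n^2(q^{-1}-1)/K\quad\text{if it is uniform}, \tag{6}$$
$$m\le a\quad\text{if }\varepsilon<\beta. \tag{7}$$

First force the slow failure by taking $Z_k=q^{-1}\mathbf 1\{d_{k-1}=-1\}$ for $k\le n$. Then $\tau=n$ under $\mathbb Q$, and $\chi_k^2=q^{-1}-1$. By (2) and (3),
$$\lambda\le\mathbb E^{\mathbb Q}W_n\le\sqrt{q^{-1}-1}\;\mathbb E^{\mathbb Q}\sum_{k=1}^n\big(\mathbb E_{k-1}X_k^2\big)^{1/2}.$$
The sum is at most $\sqrt{nv}$ by Cauchy–Schwarz. For a uniform certificate it is at most $n\sqrt{v/K}$. This proves (5) and (6).

Next force the fast failure by taking $Z_k=\beta^{-1}\mathbf 1\{d_{k-1}=-b\}$ for $k\le a$. Now $\tau=a$ under $\mathbb Q$, and
$$\mathbb Q\Big\{\max_{k\le a}X_k>\delta\Big\}\le\beta^{-1}\,\mathbb E^{\mathbb Q}\sum_{k=1}^a\mathbb P_{k-1}\{X_k>\delta\}\le\varepsilon/\beta.$$
If $\varepsilon<\beta$, then $\lambda\le W_a\le a\delta$ with positive $\mathbb Q$-probability. This proves (7).

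**(Step 3)** For (a) and (b), take
$$a=1,\qquad b=n,\qquad q=e^{-(\ell+1)/n},\qquad\beta=p/(2n).$$
These are admissible because $1-q\ge1-e^{-1/n}\ge1/(2n)$. Also $P_u\le q^n+n\beta<p$. By (7) and Lemma 1(i), every pathwise certificate has value at least $B(z)$.

For (a), choose $n=\lceil\ell/s_*\rceil$, which is at most $K$ for large $\ell$. Then $s=(\ell+1)/n\to s_*$, and (6) gives
$$z\le\frac{(\ell+1)^2}{K}\cdot\frac{e^s-1}{s^2}=(1+o(1))\frac{\ell^2}{\kappa K}.$$
Lemma 1(iii) yields the lower bound in (a).

For (b), choose $n=K$. Then (5) gives $z\le K(e^{(\ell+1)/K}-1)=(1+o(1))\ell$. Since $B(\ell)\sim e/\ell$, the lower bound in (b) follows.

For (c), put $u=\sqrt{\ell\ln\ell/2}$, so that $(\ell/u)\ln u\sim u$. Take
$$b=\lceil u/2\rceil,\qquad a=\Big\lceil\frac{\ell}{2b-\ln(\ell+1)}\Big\rceil,\qquad q=e^{-2},\qquad\beta=e^{-2b}.$$
Then $a\sim\ell/u$ and $n\sim\ell/2$, so $n\le\ell\le K$ for large $\ell$.

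A failing disturbance sequence, read up to the exit, is determined by the positions of its entries equal to $-b$. There are at most $a$ such entries among at most $n$ positions, so there are at most $(n+1)^a$ sequences. Each has total descent at least $n$, and hence probability at most $e^{-2n}$. Thus
$$P_u\le\exp\big(-a(2b-\ln(n+1))\big)\le p.$$

If $\varepsilon\ge\beta$, the certificate's value is at least $\beta=e^{-(1+o(1))u}$. Otherwise $m\le a$ by (7) and $z\le7ab$ by (5). Lemma 1(i),(ii) then give
$$J(m,z)\le a\ln(1+7b)=(1+o(1))u.$$
This proves the lower bound in (c).

**(Step 4)** Now fix any system with $P_u\le p$. Define
$$\pi_k=p+(1-p)\mathbb P_k(\mathcal E),\qquad R_k=-\ln\pi_k,\qquad r_k=\pi_k/\pi_{k-1},\qquad\ell_0=\ell-\ln2.$$
Then $\mathbb E_{k-1}r_k=1$ and $\ln r_k=R_{k-1}-R_k$. Since $p\le\pi_k\le1$ and $\pi_0\le2p$,
$$0\le R_k\le\ell,\qquad R_0\ge\ell_0,\qquad R_K=0\ \text{ on }\mathcal E. \tag{8}$$

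For (a), set $X_k=\max(\ln r_k,-t_k)$, where $t_k$ is the least number in $[0,\ell]$ for which $\mathbb E_{k-1}X_k=0$. This root exists and is $\mathscr F_{k-1}$-measurable. Indeed, the conditional mean is continuous and nonincreasing in $t$, is nonnegative at $t=0$, and equals $\mathbb E_{k-1}\ln r_k\le0$ at $t=\ell$. By (8), $X_k\le\ell$, and $W_K\ge R_0-R_K\ge\ell_0$ on $\mathcal E$.

We claim that $\sigma^2:=\mathbb E_{k-1}X_k^2\le\kappa$. Drop the index and the conditioning, and assume $\sigma>0$. Then $t>0$, since a nonnegative variable with mean zero vanishes. The variable $Z=1+X/t$ is nonnegative with mean one, and $X=\ln r$ wherever $Z>0$. Hence
$$\frac{\sigma^2}{t}=\mathbb E[ZX]=\mathbb E[Z\ln r]\le\mathbb E[Z\ln Z]\le\ln\mathbb EZ^2=\ln\Big(1+\frac{\sigma^2}{t^2}\Big)=:s.$$
The first inequality follows from $Z\ln(r/Z)\le r-Z$. The second is Jensen's inequality under the density $Z$. Since $\sigma/t=\sqrt{e^s-1}$, we obtain $\sigma^2\le s^2/(e^s-1)\le\kappa$.

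We thus have a uniform certificate with $(\lambda,\delta,v)=(\ell_0,\ell,\kappa K)$. By Lemma 1(iv) with $m=\ell_0/\ell$, its value is at most
$$\big(1+O(\ell^{-1}\ln\ell)\big)\,B\big(\ell^2/(\kappa K)\big),$$
uniformly in $K\ge1$. This completes (a).

**(Step 5)** For (b), let
$$w_k=\sqrt{r_k}-1,\qquad\mu_k=-\mathbb E_{k-1}w_k\in[0,1].$$
Because $\mathbb E_{k-1}r_k=1$, we have $\mathbb E_{k-1}w_k^2=2\mu_k$. The conditional variance of $w_k$ is therefore $s_k=2\mu_k-\mu_k^2\in[0,1]$.

We track a remaining distance $y_k\ge0$, a remaining variance budget $v_k\in(0,1]$, and the ratio $S_k=y_k^2/v_k$. Start from $y_0=\sqrt{\ell_0}$ and $v_0=1$. If $S_{k-1}\le4$, leave both unchanged. Otherwise set
$$Y_k=\min(w_k+\mu_k,\,S_{k-1}),\qquad y_k=y_{k-1}\Big(1-\frac{Y_k}{S_{k-1}}\Big),\qquad v_k=v_{k-1}\Big(1-\frac{s_k}{S_{k-1}}\Big).$$
Let $W_k=y_0-y_k$. At an active step, $\mathbb E_{k-1}Y_k\le0$ and $\mathbb E_{k-1}Y_k^2\le s_k$. So $W$ is a supermartingale with $\mathbb E_{k-1}X_k^2\le v_{k-1}-v_k$, and these second moments sum to at most one.

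We prove by induction that
$$S_k\le\max(R_k,4). \tag{9}$$
This holds at $k=0$ by (8), and inactive steps preserve it. At an active step write $S=S_{k-1}$, so that $4<S\le R_{k-1}$, and drop the other indices. The update gives
$$S_k=\frac{(S-Y)^2}{S-s}.$$
If $w>S-3$, then $0\le S-Y<3$, so $S_k\le9/(S-1)<4$.

Otherwise $Y=w+\mu$ and $2+w_+\le S-s$, where $w_+=\max(w,0)$. Since $Y-s=w-\mu(1-\mu)$, Cauchy–Schwarz gives
$$(Y-s)^2\le(|w|+\mu)^2\le\Big(\frac{w^2}{1+w_+}+\mu^2\Big)(2+w_+).$$
Consequently,
$$S_k=S-2w-\mu^2+\frac{(Y-s)^2}{S-s}\le S-2w+\frac{w^2}{1+w_+}\le S-2\ln(1+w).$$
The last step uses $w-\ln(1+w)=\int_0^w\frac{t}{1+t}\,dt\ge\frac{w^2}{2(1+w_+)}$. The right side equals $S-\ln r_k\le R_k$, which proves (9).

At an active step, (8) and (9) give $X_k\le y_{k-1}\le\sqrt{S_{k-1}}\le\sqrt\ell$. On $\mathcal E$ they give $y_K\le2$. For large $\ell$ we therefore have a pathwise certificate with
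$$(\lambda,\delta,v)=(\sqrt{\ell_0}-2,\ \sqrt\ell,\ 1).$$
Here $m=1-O(\ell^{-1/2})$ and $z=m^2\ell$. By Lemma 1(iv), the value is at most $(1+o(1))B(\ell)=(e+o(1))/\ell$. This completes (b).

**(Step 6)** For (c), let $f_k=w_k$ if $w_k\le0$, and $f_k=\ln(1+w_k)$ otherwise. Then
$$\tfrac12\ln r_k\le f_k\le w_k,\qquad f_k\ge-1,\qquad|f_k|\le|w_k|.$$
Hence $\nu_k=-\mathbb E_{k-1}f_k$ lies in $[\mu_k,1]$.

Put $\lambda=\ell_0/2$. Let $W$ have increments $X_k=f_k+\nu_k$ until it first reaches $[\lambda,\infty)$, and zero increments afterwards. Let $\tau'$ be the minimum of that time and $K$. For $k\le\tau'$,
$$W_k\ge\tfrac12(R_0-R_k)+\sum_{i=1}^k\nu_i. \tag{10}$$
On $\mathcal E$, either $W$ has stopped before time $K$ or (10) applies with $k=K$. In both cases $W_K\ge\lambda$.

Applying (10) at $k=\tau'-1$, where $W_k<\lambda$, gives $\sum_{i<\tau'}\nu_i\le\lambda+\frac12\ln2=\ell/2$. Therefore
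$$\sum_{k\le\tau'}\mathbb E_{k-1}w_k^2\le2\sum_{k\le\tau'}\nu_k\le\ell+2.$$
Since $\mathbb E_{k-1}X_k^2\le\mathbb E_{k-1}w_k^2$, we may take $v=\ell+2$.

Let $\delta=1+u/2$, with $u$ as in Step 3. The event $X_k>\delta$ forces $w_k>e^{u/2}-1$. By Chebyshev's inequality we may take
$$\varepsilon=\frac{\ell+2}{(e^{u/2}-1)^2}=e^{-(1+o(1))u}.$$
Finally, $m\sim\ell/u$ and $z/m\sim u/4$, so Lemma 1(ii) gives $J(m,z)\ge(1+o(1))u$. This completes (c). ∎

**Example.** In (4), take $K=400$, $a=1$, $b=13$, $q=1/5$, and $\beta=10^{-11}$. Then $P_u\le5^{-13}+13\beta<10^{-9}$. By (6) and (7), every uniform certificate has $z\le1.69$ and $m\le1$. Its value is at least $B(1.69)>0.56$.

### B. Comparison with Other Inequalities

The losses in (a) and (b) come from the parameters that the method retains. A sharper tail bound cannot remove them.

**Corollary 1.** *Suppose $\Psi(\lambda,\delta,v,K)$ bounds $\mathbb P\{W_K\ge\lambda\}$ for every martingale with $W_0=0$, $X_k\le\delta$, and $\mathbb E_{k-1}X_k^2\le v/K$. Replace $e^{-J}$ by $\Psi$ in Definition 2. In the regimes of Theorem 2(a),(b), the worst-case values remain at least $1/(2e)-o(1)$ times those stated.*

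*Proof.* For the systems of Step 3, every certificate of the relevant type has $\lambda\le\delta$ and $z\le\bar z$, where $B(\bar z)$ is asymptotic to the stated value.

Let $\zeta=\min(1,1/(Kz))$. Consider a martingale that moves by $+\lambda$ or $-\lambda$ with probability $\zeta/2$ each per step, and stops after its first move. It satisfies the hypotheses on $\Psi$, so
$$\Psi\ge\tfrac12\big(1-(1-\zeta)^K\big)\ge\tfrac12\big(1-e^{-1/z}\big)\ge\frac1{2(1+\bar z)}\ge\frac{B(\bar z)}{2e}.\qquad∎$$

This applies to the inequalities of [7] and [8]. By contrast, Ville's inequality applied to $\mathbb P_k(\mathcal E)$ returns $P_u$ exactly. The advantage proved in [1, Prop. 1] for a fixed barrier is thus reversed when both methods are optimized over history-dependent certificates.

## IV. Case Study: Stable Linear Systems

The integrator (4) was designed to be difficult. We now show that the uniform method also has a large gap on ordinary linear systems with a fixed noise law. The family includes stable scalar autoregressions of the kind used in [1, Sec. III-C].

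Let $\mathbf A$ be Hurwitz, let $g(t)=\mathbf c^\top e^{t\mathbf A}\mathbf b$, and assume that $\bar g=\max_{t\ge0}|g(t)|>0$. Let the scalars $d_k$ be i.i.d. with mean zero, variance $\varsigma^2>0$, and $|d_k|\le1$. Consider
$$\mathbf x_{k+1}=e^{\gamma\mathbf A}\mathbf x_k+\mathbf b\,d_k,\qquad\mathbf x_0=0,\qquad\mathcal C=\{\mathbf c^\top\mathbf x\le L\}. \tag{11}$$
For small $\gamma$, typical outputs have size $\gamma^{-1/2}$ and worst-case outputs have size $\gamma^{-1}$. We place $L$ between these scales, so that failure is possible but rare.

**Theorem 3.** *Fix $\theta\in(1,2)$ and $T>0$. In (11), let $\gamma=L^{-\theta}$ and $K=\lceil TL^2\rceil$. As $L\to\infty$, the true risk satisfies $P_u\le\exp(-\Omega(L^{2-\theta}))$, whereas the infimum of the values of uniform certificates converges to*
$$\exp\Big(-\frac1{2T\varsigma^2\bar g^2}\Big). \tag{12}$$
*The limit is unchanged if one uses only smooth time-independent barriers that satisfy $\{h\ge0\}\subseteq\mathcal C$ and (1) with $\alpha=1$.*

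The proof is in Appendix B. The limit depends on the dynamics only through the peak of the impulse response, regardless of how fast that response decays.

In the scalar case $\mathbf A=-1$, $\mathbf b=\mathbf c=1$, the bound of [1, Cor. 1] with the linear barrier tends to one, because its margin is $e^{-\gamma K}L\to0$. Optimizing $h$ improves it to (12). This is also the limiting Freedman bound for a random walk with no restoring force.

## V. Conclusion

We determined the worst-case effect of barrier optimization for three Freedman-based safety methods in the small-risk limit. Even the most permissive one can certify only $p^{o(1)}$ on some systems of risk at most $p$.

The lower bounds cover time-independent barriers. The matching certificates in Theorem 2, however, use conditional failure probabilities and may depend on the past, so they do not provide an efficient synthesis method. The worst case over time-independent barriers alone may be larger, and we have not determined it.

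## Appendix

### A. Proof of Lemma 1

With $\xi^2=v/\delta^2=m^2/z$, integration gives
$$J(m,z)=(m+\xi^2)\ln(1+m/\xi^2)-m=-\ln H(m,\xi).$$
For $t>0$, the function $m\ln(1+t/m)$ increases in $m$ and lies between $t-t^2/(2m)$ and $t$. This gives (i).

For (ii), integrate $\ln(zy/m)\le\ln(1+zy/m)\le\ln(1+z/m)$ over $y\in(0,1)$.

For (iii), use $|\ln(1+zy)-\ln(1+z'y)|\le|\ln(z/z')|$.

For (iv), parts (ii) and (iii) give
$$J(m,m^2z)=mJ(1,mz)\ge m\big(J(1,z)+\ln m\big)\ge J(1,z)-(1-m)\ln(1+z)+\ln m.\qquad∎$$

### B. Proof of Theorem 3

Write $g_j=g(j\gamma)$ and $\Gamma=\sum_{j\ge0}g_j^2$. Since $\gamma\Gamma\to\int_0^\infty g^2\in(0,\infty)$, we have $\Gamma=\Theta(L^\theta)$. The output is
$$\mathbf c^\top\mathbf x_k=\sum_{i<k}g_{k-1-i}\,d_i.$$
Hoeffding's inequality and a union bound give $P_u\le Ke^{-L^2/(2\Gamma)}$, which is the first claim. Now fix $\eta\in(0,1)$.

**(1) Lower bound for every uniform certificate.** After replacing $(\mathbf b,d_k)$ by $(-\mathbf b,-d_k)$ if necessary, we have $g(t_*)=\bar g$ for some $t_*\ge0$. Set
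$$n=\Big\lceil\frac{(1+\eta)L}{\varsigma^2\bar g}\Big\rceil,\qquad N=n+\lceil t_*/\gamma\rceil.$$
Then $N=O(L^\theta)$, so $N\le K$ for large $L$. In Step 1, take $Z_k=1+d_{k-1}$ for $k\le n$ and $Z_k=1$ for $n<k\le N$.

Under $\mathbb Q$ the disturbances remain independent. The first $n$ have mean $\varsigma^2$, and the rest have mean zero. Because $\gamma n\to0$, we have $g_{N-1-i}\to\bar g$ uniformly over $i<n$. Thus $\mathbf c^\top\mathbf x_N$ has $\mathbb Q$-mean $(1+\eta+o(1))L$ and $\mathbb Q$-variance at most $\Gamma=o(L^2)$. It follows that $\mathbb Q\{\tau\le N\}\to1$.

Take any uniform certificate and put $\sigma^2=v/K$. We have $\chi_k=\varsigma$ for $k\le n$ and $\chi_k=0$ afterwards. By (3),
$$W_N\le n\varsigma\sigma+M_N,\qquad M_N=\sum_{k=1}^N\big(X_k-\mathbb E^{\mathbb Q}_{k-1}X_k\big).$$
Since $Z_k\le2$, we have $\mathbb E^{\mathbb Q}M_N^2\le2N\sigma^2$. Hence $\mathbb Q\{M_N\le2\sigma\sqrt N\}\ge1/2$.

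For large $L$, this event meets $\{\tau\le N\}$ in a set of positive $\mathbb Q$-probability. By (2), $\lambda\le\sigma(n\varsigma+2\sqrt N)$. Uniformly over these certificates,
$$J(m,z)\le\frac z2\le\frac{(n\varsigma+2\sqrt N)^2}{2K}=\frac{(1+\eta)^2+o(1)}{2T\varsigma^2\bar g^2}.$$

**(2) A matching time-independent barrier.** Let $\rho=\eta L/\Gamma$, and define
$$\phi_j(\mathbf x)=\exp\Big(\rho\big(\mathbf c^\top e^{j\gamma\mathbf A}\mathbf x-\eta L\big)+\frac{\rho^2}2\sum_{i<j}g_i^2\Big),$$
$$\Phi=1+\sum_{j=0}^K\phi_j,\qquad h=(1-\eta)L-\rho^{-1}\ln\Phi.$$
Since $\Phi\ge\phi_0$, we have $h(\mathbf x)\le L-\mathbf c^\top\mathbf x$. Therefore $\{h\ge0\}\subseteq\mathcal C$.

Hoeffding's lemma gives $\mathbb E_k\phi_j(\mathbf x_{k+1})\le\phi_{j+1}(\mathbf x_k)$. Since $\mathbf A$ is Hurwitz and $\gamma K\ge TL^{2-\theta}$, for large $L$ every trajectory satisfies
$$|\mathbf c^\top e^{(K+1)\gamma\mathbf A}\mathbf x_k|\le\sum_{j>K}|g_j|\le1.$$
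So $\phi_{K+1}(\mathbf x_k)$ and all the numbers $\phi_j(0)$ are at most
$$\omega=\exp\big(\rho-\eta^2L^2/(2\Gamma)\big),$$
which decays faster than any power of $L$.

Thus $\mathbb E_k\Phi(\mathbf x_{k+1})\le\Phi(\mathbf x_k)+\omega$. Jensen's inequality and $\Phi\ge1$ give
$$\mathbb E_kh(\mathbf x_{k+1})\ge h(\mathbf x_k)-\omega/\rho.$$
Also $0\le\ln\Phi(0)\le(K+1)\omega$. The margin is therefore $\lambda=h(0)-K\omega/\rho=(1-\eta)L-o(1)$.

The derivative of $h$ in the direction $\mathbf b$ is $-\Phi^{-1}\sum_{j=0}^Kg_j\phi_j$, whose absolute value is at most $\bar g$. Hence (1) holds with $\alpha=1$, $c=\omega/\rho$, $\delta=2\bar g$, and $\sigma=\varsigma\bar g$. Then $m\to\infty$, and Lemma 1(i) gives
$$J(m,z)\to\frac{(1-\eta)^2}{2T\varsigma^2\bar g^2}.$$
Letting $\eta\downarrow0$ in both parts proves the theorem. ∎
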